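# Multi-Output Learning via Nested Clusters: Matching the Worst-Case Risk of Graph Regularization up to a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a spectral filtering algorithm gains by coupling its $d$ outputs through a weighted graph rather than through clusters. The outputs share their inputs, the noise covariance is at most $\sigma^2I$, and the target lies in the ball of radius $R$ of a nondegenerate graph regularizer. For large $n$, and in the worst case over bounded scalar kernels, the minimax excess risk has order $\sigma R\sqrt{W/n}$, where $W\in[1,d]$ is read off the spectrum of the graph. For every graph we construct a hierarchy of clusters that attains this risk with any admissible filter of qualification above $1/2$, up to a constant depending only on the filter. With $h$ levels, $W$ is replaced by $W(d/W)^{1/h}$, and a family of examples shows that this is sharp for hierarchies fixed in advance. The construction rests on a Poincaré inequality with a universal constant on arbitrary weighted graphs, in which the number of clusters is bounded by the heat trace.

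## 1 Introduction

This paper concerns the statistical value of the matrix that couples the outputs of a vector-valued kernel method. Our starting point is (Baldassarre et al, 2011), where an excess risk bound of order $n^{-1/2}$ is given for spectral filters. The same work writes three regularizers, based on a common similarity, on clusters and on a graph, as kernels of the form $K(x,x')A$. We determine how far these regularizers can improve the bound, by:

- Finding the optimal dependence of the risk on $A$ at the rate $n^{-1/2}$, up to constants.
- Constructing, for every graph, a hierarchical version of the clustering regularizer that attains this optimum.
- Proving matching upper and lower bounds on the loss caused by limiting the depth of the hierarchy.

The main outcome is the second point. A graph regularizer assigns a weight to every pair of outputs, and its eigenvectors can be complicated. A hierarchical regularizer only shrinks each cluster mean towards the mean of the parent cluster. Nevertheless, for large samples and in the worst case over its own ball, the graph is better by at most a constant, whatever its size or geometry. One partition is not enough for this: on a two-dimensional torus, any fixed flat clustering needs order $\sqrt d$ times as many examples.

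Graph and cluster regularizers were developed in (Evgeniou et al, 2005; Sheldon, 2008; Jacob et al, 2008), and hierarchies of tasks are used in (Widmer et al, 2015). The bound of (Baldassarre et al, 2011) does not separate them. Its constant contains the squared radius of the output space, which is at least $d\sigma^2$ when every output carries noise of variance $\sigma^2$. Bounds that reflect the coupling, through traces or effective dimensions, are found in (Maurer, 2006; Caponnetto and De Vito, 2007; Yousefi et al, 2018). The oracle risk of the common similarity regularizer is studied in (Solnon, 2013). Optimal exponents in $n$ for vector-valued filters are established in (Meunier et al, 2024). We know of no previous comparison between the best graph regularizer and the best cluster regularizer.

Such a comparison requires approximating all smooth functions on a graph by piecewise constant ones. On Euclidean domains this subject is classical (Birman and Solomyak, 1967). For a given partition of a graph, the error can be bounded by the spectral gaps of the cells (Pesenson, 2019). Multiscale Poincaré inequalities are available under geometric assumptions (García Trillos et al, 2025; Divol, 2026). Haar bases on graphs are studied in (Gavish et al, 2010) for a given tree, and in (Sharpnack et al, 2013) for signals with small cuts. Sufficient conditions for a coarsening to preserve the spectrum appear in (Loukas, 2019).

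Two results for arbitrary graphs are closest to ours. In (Oveis Gharan and Trevisan, 2014) a graph is split into fewer than $k$ expanders, whose quality is controlled by the $k$-th eigenvalue with a loss polynomial in $k$. Random spanning forests give a random partition whose mean projection is a resolvent of the Laplacian (Pilavcı et al, 2021). This yields a Poincaré inequality in expectation for each fixed function, and the expected number of cells is the trace of the resolvent. We obtain deterministic, nested partitions that serve all functions at once. The constant is universal and the number of cells is bounded by the heat trace, which can be much smaller than the trace of the resolvent.

The paper is arranged as follows. Sect. 2 fixes the setting, Sect. 3 states the risk bounds, and Sect. 4 states the partition theorem. Sect. 5 lists some open questions. All proofs are in the appendix.

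## 2 Coupled Outputs and Spectral Filters: Basic Concepts

We first describe the statistical model, then the estimators, and then the two families of regularizers. Throughout, $c$ and $C$ are positive universal constants, and $C_g$ depends only on the constants of the filter. Their values may change from line to line. The symbol $\preceq$ denotes the order of quadratic forms.

### 2.1 The Learning Problem

Let $K$ be a measurable scalar kernel on $\mathcal X$ with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H_K$. A *coupling* is a positive definite $d\times d$ matrix $A$, scaled so that its eigenvalues satisfy $1=a_1\ge\dots\ge a_d>0$. The kernel $K(x,x')A$ gives a function $f=(f^1,\dots,f^d)\in\mathcal H_K\otimes\mathbb R^d$ the norm

$$\|f\|_A^2=\sum_{\ell,q}(A^{-1})_{\ell q}\langle f^\ell,f^q\rangle_K .$$

We observe $n$ independent pairs $(x_i,y_i)\in\mathcal X\times\mathbb R^d$ with law $\rho$. For $R,\sigma>0$, let $\mathcal C(A,R,\sigma)$ be the class of problems $(\mathcal X,K,\rho)$ such that

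$$y=f_\rho(x)+\xi,\qquad \|f_\rho\|_A\le R,\qquad \mathbb E[\xi\mid x]=0,\qquad \mathbb E[\xi\xi^\top\mid x]\preceq\sigma^2I .$$

The expected excess risk of an estimator $\hat f$ for the square loss is

$$\mathcal R(\hat f)=\mathbb E\int\|\hat f(x)-f_\rho(x)\|^2\,d\rho_X(x).$$

We write $\mathcal R^*(\hat f)$ for its supremum over $\mathcal C(A,R,\sigma)$.

With $K_x=K(\cdot,x)$, put $T=\mathbb E\,K_xK_x^*$ and $T_{\mathbf x}=\frac1n\sum_iK_{x_i}K_{x_i}^*$. The eigenvalues $\mu_k$ of $T$ sum to at most one. The two measures of complexity that we use are

$$W(A)=\max_j\,ja_j\in[1,d],\qquad \mathcal N_A(\lambda)=\sum_{k,j}\min\{1,\mu_ka_j/\lambda\}^2 .$$

Since $a_j\le W(A)/j$ and $\int_0^\infty\min\{1,u/s\}^2ds=2u$, we have

$$\mathcal N_A(\lambda)\le 2W(A)/\lambda. \tag{1}$$

### 2.2 Spectral Estimators

A *filter* is a family of functions $g_\lambda:[0,1]\to\mathbb R$, $0<\lambda\le1$, such that

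$$|g_\lambda(s)|\le c_g\min\{1/\lambda,1/s\},\qquad |1-sg_\lambda(s)|\le c_g\min\{1,(\lambda/s)^\nu\} \tag{2}$$

for some $c_g$ and some $\nu>1/2$. These are the admissible filters of (Baldassarre et al, 2011) whose qualification exceeds $1/2$. They include Tikhonov and iterated Tikhonov regularization, L2 boosting, its accelerated version with the usual parameter, and the truncated singular value decomposition (Bauer et al, 2007).

The algorithm may use a coupling $B$ different from the coupling $A$ that defines the class. Filtering with the kernel $K(x,x')B$ gives

$$f_{\mathbf z}^{B,\lambda}=g_\lambda(T_{\mathbf x}\otimes B)\,\frac1n\sum_{i=1}^nK_{x_i}\otimes By_i . \tag{3}$$

### 2.3 Graphs and Hierarchies

**Graph couplings.** Symmetric weights $M_{\ell q}\ge0$ define a *graph matrix* $L$ by

$$v^\top Lv=\frac12\sum_{\ell,q}M_{\ell q}(v_\ell-v_q)^2+\sum_\ell M_{\ell\ell}v_\ell^2 .$$

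If $L$ is invertible, we scale the weights so that its least eigenvalue is one, and we call $A=L^{-1}$ a *graph coupling*. Then $\|f\|_A^2$ is the regularizer (22) of (Baldassarre et al, 2011).

**Hierarchical couplings.** The *projection* of a partition of $\{1,\dots,d\}$ replaces each entry of a vector by the mean over its cell. A *hierarchy with $h$ levels* is a sequence of $h$ partitions, each refining the previous one, the last consisting of singletons. Let $\Pi^{(1)},\dots,\Pi^{(h)}=I$ be their projections. Put $\Pi^{(0)}=0$ and $\Delta_s=\Pi^{(s)}-\Pi^{(s-1)}$. A *hierarchical coupling* is a coupling of the form

$$B=\sum_{s=1}^hb_s\Delta_s,\qquad b_s>0. \tag{4}$$

Its regularizer charges each cell $Z$ of level $s$ the amount $b_s^{-1}|Z|\,\|\bar f_Z-\bar f_{Z'}\|_K^2$. Here $\bar f_Z$ is the mean of the components in $Z$, the cell $Z'$ is the parent of $Z$, and $\bar f_{Z'}=0$ at the first level.

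**Remark 1.** *With $h=1$ the outputs are learned separately. With $h=2$ we recover the clustering regularizer (24) of (Baldassarre et al, 2011). Their common similarity regularizer (25) is the case $h=2$ with a single cluster.*

## 3 Excess Risk of Graph and Cluster Regularizers

We first identify the best possible risk, then show that hierarchies attain it, and then study their depth. Upper and lower bounds are compared for sample sizes satisfying

$$n\ge4,\qquad n\ge d^2\sigma^2/R^2,\qquad n\ge (R/\sigma)^2\log^2n. \tag{5}$$

### 3.1 The Optimal Dependence on the Coupling

**Theorem 1.** *Let $A$ be any coupling, put $W=W(A)$, and assume (5). Every estimator, even one that knows $K$ and $\rho_X$, satisfies*

$$\mathcal R^*(\hat f)\ge\frac{\sigma R}{16}\sqrt{\frac Wn}.$$

*For every filter, the choice $\lambda=(\sigma/R)\sqrt{W/n}$ gives $\mathcal R^*(f_{\mathbf z}^{A,\lambda})\le C_g\,\sigma R\sqrt{W/n}$.*

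Thus $W$ acts as an effective number of outputs. It is smaller than $\operatorname{tr}A$ by a factor between $1$ and $1+\log d$. The proof uses standard tools, and the theorem serves as our benchmark.

### 3.2 Hierarchies Attain the Optimum on Every Graph

The following is our main result.

**Theorem 2.** *For every graph coupling $A$ there is a hierarchical coupling $B$, depending only on $A$, with the following property. For every filter, every problem in $\mathcal C(A,R,\sigma)$, every $n\ge4$ and every $\lambda\in[1/n,1]$,*

$$\mathcal R(f_{\mathbf z}^{B,\lambda})\le C_g\Big(\lambda R^2+\frac{\sigma^2\mathcal N_A(\lambda)}n+\frac{R^2\log n}n\Big). \tag{6}$$

*In particular, under (5) and with $\lambda$ as in Theorem 1, $\mathcal R^*(f_{\mathbf z}^{B,\lambda})\le C_g\,\sigma R\sqrt{W(A)/n}$.*

The right-hand side of (6) refers to the graph, although the estimator uses only the hierarchy. The same hierarchy is also optimal for each fixed kernel with polynomial eigenvalue decay.

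**Corollary 1.** *Let $A$ be a graph coupling. Fix $K$ and $\rho_X$ with $c_1k^{-1/p}\le\mu_k\le c_2k^{-1/p}$ for all $k$, where $0<p<1$. For all sufficiently large $n$, the minimax risk over the problems in $\mathcal C(A,R,\sigma)$ with this kernel and input law has order*

$$R^2\Big(\frac{\sigma^2\operatorname{tr}A^p}{nR^2}\Big)^{1/(1+p)}.$$

*This order is attained with the coupling $B$ of Theorem 2. The implied constants depend only on $p$, $c_1$, $c_2$ and the filter.*

### 3.3 The Price of a Shallow Hierarchy

Our lower bound uses the following example. For integers $w\ge1$ and $m\ge3$, take $w$ disjoint copies of the torus $\mathbb Z_m^2$, so that $d=wm^2$. Give nearest neighbours the weight $m^2$ and set $M_{\ell\ell}=1$. Call the resulting coupling $A_{w,m}$. We show in Appendix C that $w\le W(A_{w,m})\le9w/4$.

**Theorem 3.** *Assume (5) and let $h\ge1$. For a graph coupling $A$, put $W=W(A)$ and $W_h=W(d/W)^{1/h}$.*

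*(a) There is a hierarchical coupling $B$ with $h$ levels, depending only on $A$ and $h$, such that every filter with $\lambda=(\sigma/R)\sqrt{W_h/n}$ satisfies*

$$\mathcal R^*(f_{\mathbf z}^{B,\lambda})\le C_g\,\sigma R\sqrt{W_h/n}.$$

*(b) Let $A=A_{w,m}$ and fix any hierarchy with $h$ levels, which may depend on $A$, $n$, $\sigma$ and $R$. However the weights $b_s$, the filter and $\lambda$ are selected, even from the data and with knowledge of $K$ and $\rho_X$,*

$$\mathcal R^*(f_{\mathbf z}^{B,\lambda})\ge c\,\sigma R\sqrt{W_h/n}.$$

We draw two consequences. First, order $1+\log(d/W)$ levels always suffice to come within a constant of the minimax risk, and on $A_{w,m}$ this order is necessary. Second, on a single torus the graph achieves order $\sigma R/\sqrt n$, whereas the best fixed flat clustering achieves order $d^{1/4}\sigma R/\sqrt n$. Choosing its two weights by cross-validation does not close this gap.

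### 3.4 Two Limits of the Comparison

One might try to prove Theorem 2 by enclosing the graph ball in a hierarchical ball. One might also hope that the comparison holds separately for each target. Both fail on the torus.

**Proposition 1.** *Let $A=A_{1,m}$.*

*(a) If a hierarchical coupling satisfies $B^{-1}\preceq\Lambda A^{-1}$, then $\Lambda W(B)\ge c\log d$.*

*(b) Suppose $\sigma^2/R^2\le n\le d^2\sigma^2/R^2$. There are four problems in $\mathcal C(A,R,\sigma)$ on which the truncated singular value decomposition with coupling $A$ and $\lambda=1/41$ has risk at most $93\sigma^2/n$. Every estimator (3) with hierarchical $B$, and with $B$, $g$ and $\lambda$ fixed in advance, has risk at least $c\sigma R/\sqrt n$ on one of them.*

By (a), enclosing the ball and applying Theorem 1 to $B$ loses a factor $\log d$ in sample size. We avoid the loss by comparing the couplings one scale at a time, and this is where $\nu>1/2$ is used. The targets in (b) are leading eigenfunctions of the graph kernel. Hence the faster rates for smooth targets do not carry over to hierarchies uniformly in $d$.

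## 4 Partitions of a Graph and Computational Aspects

The hierarchies above come from the following statement, which makes no assumption on degrees, weights or volume growth.

**Theorem 4.** *Let $L$ be a graph matrix, possibly singular. There are partitions $\mathcal P_t$, $t>0$, becoming coarser as $t$ increases, whose projections $\Pi_t$ satisfy*

$$|\mathcal P_t|\le1+610\operatorname{tr}e^{-tL},\qquad \|v-\Pi_tv\|^2\le C\,t\,v^\top Lv\quad\text{for all }v\in\mathbb R^d. \tag{7}$$

Suppose that an orthogonal projection, not necessarily that of a partition, satisfies the second inequality. It is then injective on the span of the eigenvectors of $L$ with eigenvalue below $1/(Ct)$, so its rank is at least the number of these eigenvalues. The heat trace is a smoothed count of the eigenvalues at this scale.

The proof is a greedy procedure. It forms each cluster near a vertex of least fractional cost, an idea taken from the filtering method for facility location (Lin and Vitter, 1992). With a fixed metric, this would control only the error averaged over directions. We therefore change the metric after every cluster by means of a barrier matrix, in the spirit of (Batson et al, 2012). Clusters are counted through the growth of a determinant, as rows are in (Cohen et al, 2016).

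**Remark 2.** *Once the hierarchy is known, the change of output coordinates that decouples (3) is a Haar transform, and only $h$ distinct filtered kernel matrices occur. The cells need not be connected in the graph. The constants are large, and we have not tried to optimize them.*

## 5 Conclusion

We determined how far graph and cluster couplings improve the $n^{-1/2}$ bound for spectral filtering, for large samples and in the worst case over the ball of a graph regularizer. Hierarchies attain the minimax risk up to a constant. Restricting them to $h$ fixed levels costs at most order $(d/W)^{1/h}$ in sample size, and this cost occurs on unions of tori.

The results assume a known graph, a target in its ball, and inputs shared by all outputs. We leave open the case in which each task has its own inputs, and the behaviour of shallow hierarchies whose partitions are learned from the data.

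## Appendix: Proofs

We construct the partitions first, then prove the upper bounds, and finally the lower bounds.

### Appendix A: Construction of the Partitions

For a vector $u$ we write $[u]=uu^\top$. Note that $[u+u']\preceq2[u]+2[u']$.

**Lemma 1.** *Let $H\succ0$ and $X,Y\succeq0$, with $\operatorname{tr}H^{-1}Y<1$. Then $H+X-Y\succ0$ and*

$$\det(H+X-Y)\ge(1+\operatorname{tr}H^{-1}X)(1-\operatorname{tr}H^{-1}Y)\det H.$$

*Proof.* For $Z\succeq0$ we have $\det(I+Z)\ge1+\operatorname{tr}Z$. If also $\operatorname{tr}Z<1$, then $I-Z\succ0$ and $\det(I-Z)\ge1-\operatorname{tr}Z$. Apply the first fact when adding $X$. Apply the second when subtracting $Y$, using $(H+X)^{-1}\preceq H^{-1}$. □

The next lemma treats one scale. It allows vertices to have masses, so that it can later be applied to the cells of a finer partition.

**Lemma 2.** *Let $V$ be a finite set with masses $m_i>0$. Let $P$ have nonnegative entries and row sums at most one, and satisfy $m_iP_{ij}=m_jP_{ji}$. There is a partition of $V$ into at most $1+610\operatorname{tr}P^2$ cells such that*

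$$\|v-\Pi v\|^2\le C_0\langle v,(I-P)v\rangle\quad\text{for all }v,\qquad C_0=8000 .$$

*Norms and inner products are those of $\ell^2(m)$, and $\Pi$ is the orthogonal projection onto the functions constant on cells.*

*Proof.* Write $Q(v)=\langle v,(I-P)v\rangle$. We may assume that $Q$ is positive definite. Otherwise apply the result to $(1-\varepsilon)P$, and note that one partition must recur along a sequence $\varepsilon\to0$.

Put $p_i=(P^2)_{ii}$ and $\tau=\sum_ip_i=\operatorname{tr}P^2$. Let $F$ be the span of the eigenvectors of $P$ with eigenvalue above $1/2$. Its dimension $r$ is at most $4\tau$, and $\|v\|^2\le2Q(v)$ on $F^\perp$. If $r=0$, one cell suffices, so let $r\ge1$.

Choose a $Q$-orthonormal basis of $F$, and let $\phi_i\in\mathbb R^r$ list the values of the basis functions at $i$. Add a point $\partial$ with $\phi_\partial=0$ and $P_{i\partial}=1-\sum_{j\in V}P_{ij}$. Define

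$$E_i=\sum_{j\in V\cup\{\partial\}}P_{ij}[\phi_i-\phi_j].$$

The identity $Q(v)=\frac12\sum_{i,j\in V}m_iP_{ij}(v_i-v_j)^2+\sum_im_iP_{i\partial}v_i^2$ gives

$$\sum_im_iE_i\preceq2I. \tag{8}$$

We shall assign to each $i\in V$ a centre $\chi(i)\in V\cup\{\partial\}$, using at most $1+610\tau$ centres, so that

$$\sum_im_i[\phi_i-\phi_{\chi(i)}]\preceq3810\,I. \tag{9}$$

This is enough. Take the fibres of $\chi$ as cells. For $v\in F$, extended by $v_\partial=0$, the function $v\circ\chi$ is constant on cells, so (9) gives $\|v-\Pi v\|^2\le3810\,Q(v)$. For $v=v'+v''$ with $v'\in F$ and $v''\in F^\perp$, it follows that

$$\|v-\Pi v\|^2\le7620\,Q(v')+4Q(v'')\le C_0Q(v).$$

*Step 1: forming clusters.* We write $P(i,Z)$, $m(Z)$ and so on for sums over a set $Z$. Start with $U=V$ and $H=I$, and repeat the following until $U$ is empty.

If some $i\in U$ has $P(i,U)\le1/8$, record $U_i=U$, call $i$ *deferred*, and remove it from $U$. Otherwise, give each $j\in U$ the score

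$$\theta_j=256\,\big(m_j\operatorname{tr}H^{-1}E_j+p_j\big).$$

We claim that there are a set $Z\subseteq U$ and a vertex $i$ such that

$$\theta(Z)\ge1,\qquad \operatorname{tr}H^{-1}Y\le\tfrac18,\qquad\text{where }Y=\sum_{j\in Z}m_j[\phi_j-\phi_i]. \tag{10}$$

If some $\theta_i\ge1$, take $Z=\{i\}$. If not, let $i$ minimize $\theta_j/m_j$ over $U$ and put $\alpha=\theta_i/(256m_i)$. This number is positive because $P(i,U)>0$. Let

$$Z_0=\{j\in U:\operatorname{tr}H^{-1}[\phi_j-\phi_i]\le16\alpha\}.$$

Since $\operatorname{tr}H^{-1}E_i\le\alpha$, Markov's inequality gives $P(i,Z_0)\ge\frac18-\frac1{16}=\frac1{16}$. By the Cauchy–Schwarz inequality and reversibility,

$$\frac1{256}\le m(Z_0)\sum_{j\in V}\frac{P_{ij}^2}{m_j}=m(Z_0)\frac{p_i}{m_i}\le\alpha\,m(Z_0).$$

The choice of $i$ gives $\theta_j\ge256\,\alpha m_j$ on $U$, so $\theta(Z_0)\ge1$. All scores are below one, so some $Z\subseteq Z_0$ has $1\le\theta(Z)\le2$. For this set,

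$$\operatorname{tr}H^{-1}Y\le16\,\alpha\,m(Z)\le\theta(Z)/16\le1/8,$$

which proves (10).

Set $\chi(j)=i$ for $j\in Z$, call these vertices *clustered*, and remove them from $U$. Replace $H$ by

$$H+256\sum_{j\in Z}m_jE_j-Y .$$

By Lemma 1, $H$ remains positive definite. To count the clusters, consider

$$\Psi=\log\det H+256\sum_{j\text{ clustered}}p_j,$$

which starts at zero. We have $\log(1+a)+b\ge\log(1+a+b)$ for $a,b\ge0$. Lemma 1 and (10) therefore show that each cluster raises $\Psi$ by at least

$$\log(1+\theta(Z))+\log\tfrac78\ge\log\tfrac74>\tfrac12 .$$

By (8), $H\preceq513\,I$ throughout. Hence at most $2r\log513+512\tau$ clusters are formed. Positivity of the final $H$ also gives

$$\sum_{j\text{ clustered}}m_j[\phi_j-\phi_{\chi(j)}]\preceq513\,I. \tag{11}$$

*Step 2: fractional centres for the deferred vertices.* We define probability measures $\pi_j$ on the centres of Step 1 together with $\partial$. For clustered $j$, let $\pi_j$ be the point mass at $\chi(j)$. Let $\pi_\partial$ be the point mass at $\partial$. For deferred $i$, taken in order of removal, put

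$$O_i=(V\cup\{\partial\})\setminus U_i,\qquad \pi_i=\frac1{P(i,O_i)}\sum_{j\in O_i}P_{ij}\pi_j .$$

This is well defined, since $P(i,O_i)\ge7/8$ and every vertex of $V$ in $O_i$ was removed before $i$.

Let $D_j=\sum_o\pi_j(o)[\phi_j-\phi_o]$, so that $D_\partial=0$. For deferred $i$,

$$D_i\preceq\frac{16}7\Big(E_i+\sum_{j\in O_i}P_{ij}D_j\Big).$$

Multiply by $m_i$, sum over deferred $i$, and use $m_iP_{ij}=m_jP_{ji}$. Inside the bracket, $m_jD_j$ has the coefficient $P(j,\{i\text{ deferred}:j\in O_i\})$, which is at most one. If $j$ is deferred, the set in question lies in $U_j$, so the coefficient is at most $1/8$. By (8) and (11), the matrix $D=\sum_{i\text{ deferred}}m_iD_i$ satisfies

$$D\preceq\tfrac{16}7\big(515\,I+\tfrac18D\big),\qquad\text{that is,}\qquad D\preceq1648\,I .$$

*Step 3: rounding.* Reset $H=I$ and visit the deferred vertices in any order. At vertex $i$, let $u=m_i\operatorname{tr}H^{-1}D_i$.

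- If $u>1/2$, open a new centre by setting $\chi(i)=i$.
- If $u\le1/2$, choose $\chi(i)$ in the support of $\pi_i$ with $m_i\operatorname{tr}H^{-1}[\phi_i-\phi_{\chi(i)}]\le u$. Such a centre exists by averaging.

In both cases add $2m_iD_i-m_i[\phi_i-\phi_{\chi(i)}]$ to $H$. By Lemma 1, $H$ remains positive definite. Its determinant at least doubles in the first case. In the second it is multiplied by at least $(1+2u)(1-u)\ge1$.

Since $H\preceq I+2D\preceq3297\,I$, at most $12r$ new centres are opened. Positivity of the final $H$ bounds the deferred part of the sum in (9) by $3297\,I$. Together with (11), this proves (9). The number of centres, including $\partial$, is at most

$$1+2r\log513+512\tau+12r\le1+610\tau. \qquad\square$$

*Proof of Theorem 4.* Put $\beta=4C_0+2$ and $t_s=\beta^s$ for $s\in\mathbb Z$. We construct nested partitions at these times, satisfying the first inequality in (7) and

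$$I-\Pi_{t_s}\preceq4C_0t_sL.$$

When $t_s\|L\|\le1$ we take singletons, which is allowed because $d\le e\operatorname{tr}e^{-t_sL}$. For larger $s$ we argue by induction.

Let $\Pi'=\Pi_{t_{s-1}}$ and $P=e^{-t_sL}$. As the limit of $(I-t_sL/k)^k$, the matrix $P$ has nonnegative entries and row sums at most one. Give each cell $Z$ of $\mathcal P_{t_{s-1}}$ the mass $|Z|$, and set

$$P'_{ZZ'}=\frac1{|Z|}\sum_{\ell\in Z,\,q\in Z'}P_{\ell q}.$$

This matrix satisfies the assumptions of Lemma 2. It represents $\Pi'P\Pi'$ on the range of $\Pi'$, so $\operatorname{tr}(P')^2\le\operatorname{tr}P^2\le\operatorname{tr}P$. The lemma gives a coarser partition with the required number of cells, whose projection $\Pi$ satisfies

$$\|\Pi'v-\Pi v\|^2\le C_0\langle\Pi'v,(I-P)\Pi'v\rangle\le2C_0\big(t_s\,v^\top Lv+\|v-\Pi'v\|^2\big).$$

Here we used $0\preceq I-P\preceq I$ and $I-P\preceq t_sL$. Adding $\|v-\Pi'v\|^2$ and applying the induction hypothesis,

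$$I-\Pi\preceq2C_0t_sL+(2C_0+1)\frac{4C_0t_s}\beta L=4C_0t_sL .$$

Finally, set $\mathcal P_t=\mathcal P_{t_s}$ for $t_{s-1}<t\le t_s$. Then (7) holds with $C=4C_0\beta$. □

### Appendix B: Upper Bounds

We need two facts about the scalar operator $T_{\mathbf x}$. The proof of the second uses rank-one updates, as does the analysis in (Mourtada and Rosasco, 2022).

**Lemma 3.** *Let $n\ge4$.*

*(a) With probability at least $1-1/n$, we have $T\preceq2T_{\mathbf x}+C\frac{\log n}nI$.*

*(b) For $t\ge1/n$, we have $\mathbb E(T_{\mathbf x}+t)^{-1}\preceq(T/2+t)^{-1}$.*

*Proof.* By Lemma 3.6 of (Rudi et al, 2013), if $\frac9n\log\frac n\delta\le t\le\|T\|$, then

$$\|(T+t)^{1/2}(T_{\mathbf x}+t)^{-1/2}\|^2\le2$$

with probability at least $1-\delta$. This inequality says that $T\preceq2T_{\mathbf x}+t$, which is trivially true when $t>\|T\|$. Taking $\delta=1/n$ gives (a).

For (b), fix an operator $G\succeq tI$. The Sherman–Morrison formula reads

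$$\big(G+\tfrac1nK_xK_x^*\big)^{-1}=G^{-1}-\frac{G^{-1}K_xK_x^*G^{-1}}{n+\langle K_x,G^{-1}K_x\rangle}.$$

The denominator is at most $2n$. The expectation is therefore at most

$$G^{-1}-\tfrac1{2n}G^{-1}TG^{-1}\preceq\big(G+\tfrac1{2n}T\big)^{-1}.$$

Apply this to the $n$ independent summands of $T_{\mathbf x}$, one at a time. □

Let $\mathbf 1\{B\le t\}$ denote the projection onto the eigenvectors of $B$ with eigenvalue at most $t$.

**Lemma 4.** *Suppose that the couplings $A$ and $B$ satisfy*

$$\mathbf 1\{B\le t\}\preceq\Lambda\,t\,A^{-1}\qquad\text{for all }t>0. \tag{12}$$

*Then, for every problem in $\mathcal C(A,R,\sigma)$, every $n\ge4$ and every $\lambda\in[1/n,1]$,*

$$\mathcal R(f_{\mathbf z}^{B,\lambda})\le C_g\Big(\Lambda\lambda R^2+\frac{\sigma^2\mathcal N_B(\lambda)}n+\frac{R^2\log n}n\Big).$$

*Proof.* We use the ordinary tensor inner product on $\mathcal H_K\otimes\mathbb R^d$. The squared $L^2$ norm of $f$ is then $\langle f,(T\otimes I)f\rangle$, and $\|f_\rho\|\le R$ because $A\preceq I$. Given the inputs, the risk is the sum of a squared bias and a variance.

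*Bias.* Let $r_\lambda(s)=1-sg_\lambda(s)$. Up to sign, the bias is $e=r_\lambda(T_{\mathbf x}\otimes B)f_\rho$, and $\|e\|\le c_gR$. Use Lemma 3(a), and use $T\preceq I$ on the exceptional event. This gives

$$\mathbb E\langle e,(T\otimes I)e\rangle\le2\,\mathbb E\langle e,(T_{\mathbf x}\otimes I)e\rangle+C_gR^2\frac{\log n}n.$$

Expand $f_\rho=\sum_k\psi_k\otimes v_k$ in an orthonormal eigenbasis of $T_{\mathbf x}$, with eigenvalues $\hat\mu_k$. Then $\sum_kv_k^\top A^{-1}v_k\le R^2$ and

$$\langle e,(T_{\mathbf x}\otimes I)e\rangle=\sum_k\hat\mu_k\|r_\lambda(\hat\mu_kB)v_k\|^2 .$$

For $0<\mu\le1$, conditions (2) and (12) give

$$r_\lambda(\mu B)^2\preceq c_g^2\sum_{i\ge0}2^{-2\nu(i-1)}\,\mathbf 1\{B\le2^i\lambda/\mu\}\preceq c_g^2\,4^\nu\,\frac{\Lambda\lambda}\mu\sum_{i\ge0}2^{(1-2\nu)i}\,A^{-1}.$$

The series converges because $\nu>1/2$. Hence $\langle e,(T_{\mathbf x}\otimes I)e\rangle\le C_g\Lambda\lambda R^2$.

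*Variance.* Consider the component along a unit eigenvector of $B$ with eigenvalue $b$, and put $t=\lambda/b\ge1/n$. By (2), $|b\,g_\lambda(bs)|\le2c_g/(s+t)$. The conditional variance of this component is thus at most

$$\frac{4c_g^2\sigma^2}n\operatorname{tr}\big[T\,T_{\mathbf x}(T_{\mathbf x}+t)^{-2}\big].$$

Split $T=T_>+T_\le$ according to whether its eigenvalues exceed $t$. The trace is at most

$$\operatorname{tr}\big[T_>(T_{\mathbf x}+t)^{-1}\big]+t^{-2}\operatorname{tr}[T_\le T_{\mathbf x}].$$

By Lemma 3(b) and $\mathbb ET_{\mathbf x}=T$, its expectation is at most $2\sum_k\min\{1,\mu_k/t\}^2$. Summing over an eigenbasis of $B$ bounds the variance by $8c_g^2\sigma^2\mathcal N_B(\lambda)/n$. □

*Proof of Theorem 2 and of the upper bounds in Theorems 1 and 3.* Under (5), every $\lambda=(\sigma/R)\sqrt{u/n}$ with $1\le u\le d$ lies in $[(\log n)/n,1]$. Suppose that (12) holds with $\Lambda\le C$ and that $\mathcal N_B(\lambda)\le Cu/\lambda$ for all problems. Lemma 4 then gives

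$$\mathcal R^*(f_{\mathbf z}^{B,\lambda})\le C_g\,\sigma R\sqrt{u/n}. \tag{13}$$

For $B=A$, condition (12) holds with $\Lambda=1$. With (1), this proves the upper bound in Theorem 1.

Now let $A=L^{-1}$ and take the partitions of Theorem 4. For $q\ge1$ and $h\ge1$, put $\Pi^{(s)}=\Pi_{q^{-s}}$ for $1\le s<h$, put $\Pi^{(h)}=I$, and define

$$B=\sum_{s=1}^hq^{-(s-1)}\Delta_s .$$

This is a hierarchical coupling, and it satisfies (12) with a universal $\Lambda$. Indeed, for $t\ge1$ we have $I\preceq tL$. For $t<1$, the projection $\mathbf 1\{B\le t\}$ is either zero or equal to $I-\Pi_{q^{-s}}$ for some $s$ with $q^{-s}\le t$, so (7) applies.

For Theorem 2, take $q=2$ and choose $h$ so large that $\Pi_{2^{-h}}=I$. For $t\ge1$, no eigenvalue of $B$ exceeds $t$. For $t<1$, the number that do is at most

$$|\mathcal P_{t/2}|\le1+610\operatorname{tr}e^{-tL/2}\le C\sum_je^{-t/(2a_j)},$$

where we used $a_1=1$. Hence, for every $u>0$,

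$$\operatorname{tr}\min\{1,uB\}^2\le C\sum_j\int_0^{1/u}2u^2t\,e^{-t/(2a_j)}\,dt\le C\sum_j\min\{1,8u^2a_j^2\}.$$

Taking $u=\mu_k/\lambda$ and summing over $k$ gives $\mathcal N_B(\lambda)\le C\mathcal N_A(\lambda)$. Lemma 4 now yields (6), and the last assertion of Theorem 2 follows from (1) and (13).

For Theorem 3(a), take $q=(d/W)^{1/h}$. We have

$$\operatorname{tr}e^{-tL}\le\sum_{j\ge1}e^{-tj/W}\le W/t.$$

So $\Pi^{(s)}$ has rank at most $CWq^s$ for $s<h$. The same holds for $s=h$, because $d=Wq^h$. Level $s$ has weight $q^{-(s-1)}$, and therefore $W(B)\le CWq=CW_h$. Apply (1) to $B$, and then (13). □

### Appendix C: Lower Bounds

The first lemma is an instance of Assouad's method, see (Tsybakov, 2009).

**Lemma 5.** *Fix $K$, $\rho_X$ and $\lambda>0$, and let $J=\{(k,j):\mu_ka_j\ge\lambda\}$. For every estimator there is a problem in $\mathcal C(A,R,\sigma)$, with this kernel and input law, on which its risk is at least*

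$$\frac14\min\Big\{\lambda R^2,\frac{\sigma^2|J|}{4n}\Big\}.$$

*Proof.* We may assume that $J$ is not empty. Let $e_k$ be the eigenfunctions of $T$, normalized in $L^2(\rho_X)$, and let $u_j$ be orthonormal eigenvectors of $A$. Use noise $N(0,\sigma^2I)$ and the targets

$$f_\omega=\varepsilon\sum_{(k,j)\in J}\omega_{kj}\,e_k\otimes u_j,\qquad\omega\in\{\pm1\}^J,\qquad\varepsilon^2=\min\Big\{\frac{\lambda R^2}{|J|},\frac{\sigma^2}{4n}\Big\}.$$

They satisfy $\|f_\omega\|_A^2\le\varepsilon^2|J|/\lambda\le R^2$.

If two sign vectors differ in one place, the laws of the samples have Kullback–Leibler divergence $2n\varepsilon^2/\sigma^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. For uniform $\omega$, each coefficient of the estimator therefore has the wrong sign with probability at least $1/4$. By Bessel's inequality, the average risk is at least $|J|\varepsilon^2/4$. □

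We shall use the *discrete design of size $N$*: the inputs are uniform on $\{1,\dots,N\}$ and $K(x,x')=\mathbf 1\{x=x'\}$. In this design $T$ has $N$ eigenvalues equal to $1/N$.

*Proof of the lower bound in Theorem 1.* Choose $j$ with $ja_j=W$, and put $N_0=(R/\sigma)\sqrt{na_j/j}$. Since $a_j\ge1/j$, condition (5) gives $N_0\ge d/j\ge1$. Apply Lemma 5 to the discrete design of size $N=\lceil N_0\rceil\le2N_0$, with $\lambda=a_j/N$. Then $|J|\ge Nj$, and both terms in the minimum are at least $\frac14\sigma R\sqrt{W/n}$. □

*Proof of Corollary 1.* Comparison with an integral gives $\mathcal N_A(\lambda)\le2(c_2/\lambda)^p\operatorname{tr}A^p$. For $\lambda\le c_1a_d$, the set in Lemma 5 satisfies

$$|J|\ge\sum_j\lfloor(c_1a_j/\lambda)^p\rfloor\ge\tfrac12(c_1/\lambda)^p\operatorname{tr}A^p .$$

Take $\lambda=(\sigma^2\operatorname{tr}A^p/(nR^2))^{1/(1+p)}$. For large $n$ this lies between $(\log n)/n$ and $c_1a_d\le1$. Both (6) and Lemma 5 then give the order $\lambda R^2$. □

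We turn to $A_{w,m}$. On each torus the eigenvalues of $L$ are

$$1+4m^2\big(\sin^2(\pi k_1/m)+\sin^2(\pi k_2/m)\big)\ge1+16(k_1^2+k_2^2),\qquad -m/2<k_1,k_2\le m/2 .$$

For $u\ge1$, at most $(1+\sqrt u/2)^2\le9u/4$ of them are less than or equal to $u$. The eigenvalue $1$ occurs once on each torus. It follows that $w\le W(A_{w,m})\le9w/4$.

On each torus take the four functions

$$\tfrac{\sqrt2}m\cos(2\pi\ell_i/m),\qquad \tfrac{\sqrt2}m\sin(2\pi\ell_i/m),\qquad i=1,2,$$

and extend them by zero to the other tori. Let $\mathcal V$ be the set of these $4w$ vectors. They are unit eigenvectors of $L$ with eigenvalue at most $1+4\pi^2<41$.

**Lemma 6.** *Consider any hierarchy on the vertices of $A_{w,m}$. Let $S$ be a set of levels, and let $d_S$ be the total rank of the $\Delta_s$ with $s\in S$. If $\max\{w,2d_S+1\}\le k\le d/4$, then*

$$\frac1{4w}\sum_{v\in\mathcal V}\sum_{s\notin S}\|\Delta_sv\|^2\ge\frac w{50k}.$$

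*Proof.* A cell that splits into $i\ge2$ parts at level $s$ contributes $i-1\ge i/2$ to the rank of $\Delta_s$. Hence the range of $\Delta_s$ lies in the span of the indicators of at most $2\operatorname{rank}\Delta_s$ cells. This also holds for $s=1$.

Collect these cells over $s\in S$. Any two of them are nested or disjoint. Classify each vertex by the smallest collected cell that contains it, with one further class for the vertices in none. This gives a partition with at most $2d_S+1\le k$ cells, whose projection satisfies $\Pi\succeq\sum_{s\in S}\Delta_s$. It is therefore enough to bound from below

$$\sum_{v\in\mathcal V}\|v-\Pi v\|^2=\sum_Z\frac1{2|Z|}\sum_{\ell,\ell'\in Z}\ \sum_{v\in\mathcal V}(v_\ell-v_{\ell'})^2, \tag{14}$$

where $Z$ runs over the cells of this partition.

Let $\delta(\ell,\ell')$ be the periodic $\ell^\infty$ distance for vertices on the same torus, and let it be $m/2$ otherwise. Using $\sin(\pi u)\ge2u$ on $[0,1/2]$, we find that the innermost sum in (14) is at least $32\,\delta(\ell,\ell')^2/m^4$.

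Put $z=d/(2k)\in[2,m^2/2]$. At least $d/2$ vertices lie in cells of size at least $z$. For each $\ell$, at most $z/2$ vertices satisfy $\delta(\ell,\ell')<\sqrt z/5$. Indeed, there is only one if $\sqrt z\le5$, and there are at most $9z/25$ otherwise. Hence (14) is at least

$$\frac d2\cdot\frac14\cdot\frac{32z}{25m^4}=\frac{2w^2}{25k}.$$

Dividing by $4w$ completes the proof. □

The last lemma allows the shrinkage factors to depend on the data.

**Lemma 7.** *Let $\theta\in\mathbb R^k$ with $k\ge2$, and let $\zeta\sim N(0,\eta^2I)$. Then*

$$\mathbb E\inf_{\beta\in\mathbb R}\|\beta(\theta+\zeta)-\theta\|^2\ge c\min\{\|\theta\|^2,k\eta^2\}.$$

*Proof.* Assume $\theta\ne0$, and let $\zeta_\perp$ be the part of $\zeta$ orthogonal to $\theta$. The infimum equals $\|\theta\|^2\|\zeta_\perp\|^2/\|\theta+\zeta\|^2$.

The Chernoff bound $\mathrm P[\chi_j^2\le\varepsilon j]\le(e\varepsilon)^{j/2}$, with $\varepsilon=1/50$ and $j=k-1$, gives $\|\zeta_\perp\|^2\ge k\eta^2/100$ with probability at least $3/4$. Markov's inequality gives $\|\zeta\|^2\le4k\eta^2$ with probability at least $3/4$. When both events occur, the infimum is at least $\min\{\|\theta\|^2,k\eta^2\}/1000$. □

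*Proof of Theorem 3(b).* Put $q=(d/(16w))^{1/h}$, so that $W_h\le36\,wq$. If $q<4$, the claim follows from Theorem 1. Assume $q\ge4$.

Sort the levels by rank, and denote the ranks by $d_1\le\dots\le d_h$. Let $j\ge1$ be the first index with

$$w+d_1+\dots+d_j\ge wq^j.$$

It exists because the ranks sum to $d$. Let $S$ consist of the first $j-1$ levels in this order, and put $\kappa=wq^{j-1}$. Then $w+d_S\le\kappa$ and $q\kappa\le d/16$. Every level outside $S$ has rank at least

$$d_j\ge(q-1)\kappa\ge q\kappa/2\ge2 .$$

Lemma 6 with $k=2\kappa$ provides a vector $v\in\mathcal V$ with

$$\sum_{s\notin S}\|\Delta_sv\|^2\ge\frac w{100\kappa}.$$

Take the discrete design of size $N$, noise $N(0,\sigma^2I)$, and the constant target $f_\rho(x)=Rv/\sqrt{41N}$. This problem belongs to $\mathcal C(A,R,\sigma)$. Let $n_x$ be the number of examples with input $x$, and let $\bar y_x$ be the mean of their outputs. For $n_x\ge1$, formula (3) becomes

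$$f_{\mathbf z}^{B,\lambda}(x)=\sum_s\beta_s\Delta_s\bar y_x,\qquad\beta_s=\frac{b_sn_x}n\,g_\lambda\Big(\frac{b_sn_x}n\Big). \tag{15}$$

Condition on the inputs and apply Lemma 7 in the range of each $\Delta_s$ with $s\notin S$. However the $\beta_s$ are chosen, the expected squared error at $x$ is at least

$$c\sum_{s\notin S}\min\Big\{\frac{R^2\|\Delta_sv\|^2}{41N},\frac{\sigma^2q\kappa}{2n_x}\Big\}\ge c\min\Big\{\frac{R^2w}{\kappa N},\frac{\sigma^2q\kappa}{n_x}\Big\}.$$

If $n_x=0$, the estimate at $x$ is zero and the same bound holds, with the second term read as $+\infty$. By Markov's inequality, $n_x\le2n/N$ with probability at least $1/2$. Averaging over $x$,

$$\mathcal R(f_{\mathbf z}^{B,\lambda})\ge c\min\Big\{\frac{R^2w}{\kappa N},\frac{\sigma^2q\kappa N}n\Big\}.$$

Let $N_0=\frac R{\sigma\kappa}\sqrt{nw/q}$. By (5), $N_0\ge d/(q\kappa)\ge1$. With $N=\lceil N_0\rceil$, both terms are at least $\frac12\sigma R\sqrt{wq/n}$. The claim follows from $W_h\le36\,wq$. □

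*Proof of Proposition 1.* Here $w=1$ and $d\ge9$. Let $e_s$ be the mean of $\|\Delta_sv\|^2$ over the four vectors in $\mathcal V$.

(a) Discard the levels of rank zero and order the others by decreasing weight. Let $k_s$ be the cumulative ranks, so that $b_s\le W(B)/k_s$. Averaging the inequality $v^\top B^{-1}v\le41\Lambda$ over $\mathcal V$ gives

$$41\Lambda W(B)\ge\sum_sk_se_s=\sum_{i\ge0}\ \sum_{s:\,k_s>i}e_s .$$

The levels with $k_s\le i$ have total rank at most $i$. By Lemma 6, the inner sum is at least $1/(50(2i+1))$ whenever $2i+1\le d/4$. Summing over these $i$ gives $c\log d$.

(b) Use the discrete design of size one, noise $N(0,\sigma^2I)$, and the four targets $Rv/\sqrt{41}$ with $v\in\mathcal V$. Truncation at $\lambda=1/41$ projects the mean output onto the eigenvectors of $L$ with eigenvalue at most $41$. Their span contains the target and has dimension at most $93$, so the risk is at most $93\sigma^2/n$.

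A hierarchical estimator fixed in advance has the form (15) with deterministic $\beta_s$. Let $S=\{s:|\beta_s|\ge1/2\}$. The risk, averaged over the four targets, is at least

$$\frac14\Big(\frac{\sigma^2d_S}n+\frac{R^2}{41}\sum_{s\notin S}e_s\Big).$$

There are three cases.

- If $d_S=0$, Lemma 6 bounds this below by $cR^2$.
- If $d_S\ge1$ and $2d_S+1\le d/4$, Lemma 6 bounds it below by $c(\sigma^2d_S/n+R^2/d_S)$.
- If $2d_S+1>d/4$, it is at least $c\sigma^2d/n$.

In the stated range of $n$, each of these is at least $c\sigma R/\sqrt n$. □
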